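# Limits of Archetypal Regularization for NMF: The Robustness Exponent Is $2^{-\Theta(k^2)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately nonnegative matrix factorization (NMF) with archetypal regularization recovers $k$ archetypes when they are only assumed to be unique. The robustness bound of Behdin and Mazumder (2024) for this setting contains a term that does not vanish with the noise level $\delta$. We determine the price of removing it. The error of their estimator is always $O(\delta^{\theta})$ with $\theta=2^{-6k^2}$, and we construct models where it is at least $\frac13\delta^{\theta'}$ with $\theta'=2^{-\lfloor (k-2)/6\rfloor^2}$. These models have $O(k^2)$ data points and condition number two, and are arbitrarily close to separable. No estimator does better in their neighborhood. On them, the non-vanishing term is tight up to a polynomial in $k$ even at a noise level that is doubly exponentially small in $k^2$. We also show that the optimal stability exponent of unique NMF without regularization is $2^{-\Theta(k^2)}$.

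## 1 Introduction

In NMF (Lee and Seung, 1999), a data matrix $X\in\mathbb R^{m\times n}$ is approximated by $WH$, where $W\in\mathbb R_{\ge0}^{m\times k}$ and $H\in\mathbb R_{\ge0}^{k\times n}$. To interpret the rows of $H$, one needs them to be determined by the noiseless data and to change little under noise. This paper asks how much of the second property follows from the first.

**Archetypal Regularization.** Building on Cutler and Breiman (1994), Javadi and Montanari (2019) select the $k$ points, called archetypes, that enclose the data and lie closest to its convex hull. Behdin and Mazumder (2024) add an $\ell_0$ constraint and call the resulting estimator Sparse Archetypal Analysis (SAA).

**Robustness.** Known error rates rely on more than uniqueness. Arora et al. (2016) use separability (Donoho and Stodden, 2003), meaning that every archetype is a data point. Javadi and Montanari (2019) obtain error $O(\delta)$ under a linear growth condition on their objective. Barbarino et al. (2025) obtain error $O(\sqrt\delta)$ for minimum-volume NMF under an expanded sufficiently scattered condition.

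Behdin and Mazumder (2024) need none of these assumptions, but their bound includes the distance from the archetypes to the noiseless data. It therefore stays positive as $\delta\to0$ unless the model is separable. A bound without the growth condition is also stated by Tran et al. (2023, Appendix F).

**Uniqueness.** Laurberg et al. (2008) prove that a unique NMF is recovered in the limit of small noise. The example closest to ours is due to Krone and Kubjas (2021, Example 4.11), who give a rank-four factorization that is unique but not infinitesimally rigid. We are not aware of earlier bounds on how the rate of recovery can deteriorate with the rank.

Shitov (2016) and Dobbins et al. (2019) encode polynomial systems in nonnegative factorizations and nested polytopes, and we borrow this general idea. In our setting the number of factors must equal the rank, and $k$ factors must carry on the order of $k^2$ multiplications.

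**Our Contributions.**

- We construct well-conditioned, nearly separable models with unique archetypes on which the error of SAA is at least $\frac13\delta^{2^{-\Omega(k^2)}}$. A two-point version of this bound holds for every estimator.
- We prove a matching guarantee, using an inequality of Kollár (1999). Its exponent does not depend on $m$ or $n$.
- We extend both results to unique NMF without regularization.

**Notation.** Points are row vectors, $X_{i,.}$ is the $i$-th row of $X$, and $\mathrm{Conv}(X)$ is the convex hull of the rows. We write $I$ for the identity and $J$ for the all-ones matrix of size $k$. As in Behdin and Mazumder (2024),
$$D(X,Y)=\sum_i\min_{v\in \mathrm{Conv}(Y)}\|X_{i,.}-v\|_2^2,\qquad \mathcal L(H,H')=\sum_i\min_j\|H_{i,.}-H'_{j,.}\|_2^2 .$$
We also use $d(H,H')=\min_\Pi\|H-\Pi H'\|_F$, where $\Pi$ ranges over permutation matrices. This distance dominates both $\mathcal L(H,H')^{1/2}$ and $\mathcal L(H',H)^{1/2}$. Uniqueness is always meant up to the order of the rows. Proofs appear in the appendix.

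## 2 Problem Formulation

### 2.1 Model setup

We call a matrix $X_0\in\mathbb R_{\ge0}^{m\times n}$ of rank $k$ *identifiable* if the problem
$$\min_{H\in\mathbb R_{\ge0}^{k\times n}} D(H,X_0)\quad\text{s.t.}\quad D(X_0,H)=0\tag{1}$$
has a unique solution $H_0$. This is the model of Behdin and Mazumder (2024, Section 2.1). We observe $X=X_0+Z$, and the noise level is $\delta=\max_i\|Z_{i,.}\|_2$. The SAA estimator $\hat H$ solves
$$\min_{H\in\mathbb R_{\ge0}^{k\times n}} D(H,X)\quad\text{s.t.}\quad D(X_{i,.},H)^{1/2}\le\alpha\ \text{ for all } i,\qquad \|H\|_0\le\ell .\tag{2}$$
Its penalized version $\hat H_\lambda$ minimizes $D(X,H)+\lambda D(H,X)$ over $H\ge0$ with $\|H\|_0\le \ell$.

Throughout we take $\ell\ge\|H_0\|_0$, as exact recovery is impossible otherwise. In this case Behdin and Mazumder (2024, Theorem 3) prescribe $\alpha=\delta$ and prove
$$\mathcal L(H_0,\hat H)^{1/2}\le c_1D(H_0,\tilde X_0)^{1/2}+c_2\delta .\tag{3}$$
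Here the $i$-th row of $\tilde X_0$ is the noiseless data point nearest to the $i$-th archetype. The constants $c_1,c_2$ are polynomially bounded in $k$ and the condition number of $H_0$. Following their terminology, we call $\mathcal L(H_0,\hat H)^{1/2}$ the *weak* error and $\mathcal L(\hat H,H_0)^{1/2}$ the *strong* error.

### 2.2 The robustness exponent

At $\delta=0$, SAA returns $H_0$, so one may hope to remove the first term of (3). The next definition allows any model-dependent constant in exchange.

**Definition 1.** The *robustness exponent* $\theta_k$ is the supremum of all $\theta\ge0$ with the following property. For every identifiable $X_0$ of rank $k$, of any size, there are $C,\bar\delta>0$ such that every solution of (2) with $\alpha=\delta\le\bar\delta$ and $\ell\ge\|H_0\|_0$ has weak error at most $C\delta^\theta$.

**Theorem 1.** *For every $k\ge8$,*
$$2^{-6k^2}\le\theta_k\le2^{-\lfloor (k-2)/6\rfloor^2}.$$
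*The same bounds hold if $\theta_k$ is defined with the strong error.*

The two inequalities follow from Theorems 2 and 3 below.

## 3 Robustness of Identifiable Models

### 3.1 A nearly separable model with slow recovery

Our main result is the following construction.

**Theorem 2.** *Let $n\ge k\ge8$, $L=\lfloor (k-2)/6\rfloor^2$ and $0<\rho\le k^{-5}$. There is an identifiable $X_0\in\mathbb R_{\ge0}^{m\times n}$ with*
$$m\le6k^2,\qquad H_0=[\,I+J/k,\ \ 0\,],\qquad D(H_0,\tilde X_0)^{1/2}=\frac{k\rho}{\sqrt{k-1}},$$
*that has the following property. For every $0<\delta\le\delta_0:=\big(\frac{\rho}{400k}\big)^{2^L}$, there is an identifiable $X'$ of rank $k$ with $\max_i\|(X'-X_0)_{i,.}\|_2=\delta$ whose archetypes $H'$ satisfy:*

1. *(SAA) For some noise matrix $Z$ of level $\delta$, the only solution of (2) with $X=X_0+Z$, $\alpha=\delta$ and any $\ell\ge k^2$ is $H'$. Moreover,*
$$\mathcal L(H_0,H')^{1/2}=\mathcal L(H',H_0)^{1/2}\ge\tfrac13\,\delta^{2^{-L}}.$$
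2. *(Any estimator) Every $H\in\mathbb R^{k\times n}$ has*
$$\mathcal L(H_0,H)^{1/2}+\mathcal L(H',H)^{1/2}\ge\tfrac13\,\delta^{2^{-L}}.$$
3. *(Near-optimality) $H'$ is feasible for problem (1) with data $X_0$, and*
$$D(H',X_0)\le D(H_0,X_0)+\delta^2,\qquad D(H',H_0)^{1/2}\ge\tfrac13\,\delta^{2^{-L}}.$$

*All statements remain true if the constraint $H\ge0$ is dropped from (1) and (2).*

The matrix $H_0$ has condition number two, and small $\rho$ makes the model as close to separable as we wish. Nevertheless, the exponent is below $3\times10^{-8}$ already for $k=32$.

Taking $\delta=\delta_0$ in Part 1 gives
$$\mathcal L(H_0,\hat H)^{1/2}\ge\frac{\rho}{1200k}\ge\frac{D(H_0,\tilde X_0)^{1/2}}{1300\,k^{3/2}}.$$
Thus the first term of (3) is tight up to a polynomial in $k$, at a noise level below $2^{-2^{L}}$.

Part 2 shows that another estimator or another tuning cannot avoid the problem. The matrix $X'$ is both a noisy observation of $X_0$ and an exact observation of a second identifiable model. Any estimator has weak error at least $\frac16\delta^{2^{-L}}$ under one of the two.

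**Comparison with Javadi and Montanari (2019):** Their linear rate assumes that, for some $a>0$, all feasible $H$ satisfy
$$D(H,X_0)^{1/2}\ge D(H_0,X_0)^{1/2}+a\big\{D(H,H_0)^{1/2}+D(H_0,H)^{1/2}\big\}.$$
By Part 3, this does not follow from uniqueness of the minimizer. It can fail near $H_0$ even if the term in braces is raised to any fixed power smaller than $2^{L+1}$.

**Example 1 (One squaring).** The vertices of a simplex are the rows of a matrix $U$, and its facets correspond to the columns of $U^{-1}$. Consider the diagonal blocks
$$U^{-1}:\ \begin{bmatrix}1&-x&0\\0&1&-x\\0&0&1\end{bmatrix},\qquad U:\ \begin{bmatrix}1&x&x^2\\0&1&x\\0&0&1\end{bmatrix}.$$
Data points on the facets impose linear conditions on the columns of $U^{-1}$. Through the regularizer, small flat groups of points near the vertices impose linear conditions on the rows of $U$. If these conditions force the pattern above and fix only the corner entry of $U$, then changing that entry by $\delta$ changes $x$ by $\sqrt\delta$.

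Repeated squaring is the classical source of small exponents (Kollár, 1999, Example 1). Disjoint copies of Example 1 would give only $O(k)$ squarings. We obtain $\Omega(k^2)$ by replacing $x$ with matrices, arranged in the index pattern that Strassen (1987) used to degenerate a matrix product into independent scalar products. Every unwanted cross term then involves a later, much smaller, variable of the chain.

### 3.2 A matching guarantee

Up to the constant in front of $k^2$, no model is worse than that of Theorem 2.

**Theorem 3.** *Let $X_0$ be identifiable of rank $k$, let $\ell\ge\|H_0\|_0$, and put $\theta=2^{-6k^2}$. There are $C,\bar\delta>0$, depending only on $X_0$, such that for $0<\delta\le\bar\delta$:*

1. *(Constrained) Every solution of (2) with $\alpha=\delta$ satisfies $d(\hat H,H_0)\le C\delta^{\theta}$.*
2. *(Penalized) Every penalized solution with $\lambda=\delta$ satisfies $d(\hat H_\lambda,H_0)\le C\delta^{\theta/2}$.*

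### 3.3 NMF without regularization

The same behavior occurs when nonnegativity alone determines the factors. Call a matrix *stochastic* if it is nonnegative with unit row sums. A stochastic matrix of rank $k$ has a *unique NMF* if it has exactly one factorization into stochastic factors of inner dimension $k$, up to permutation. This is the usual notion with the scaling fixed.

**Theorem 4.**

1. *If $Y_0=W_0H_0$ is a unique NMF of rank $k$, there is $C$ such that all stochastic $W,H$ of the same sizes satisfy*
$$d(H,H_0)\le C\|WH-Y_0\|_F^{\,2^{-4k^2}}.$$
2. *Let $k\ge8$ and let $L$ be as in Theorem 2. There are $c,t_0>0$ and a continuous family $(Y_t)_{0\le t\le t_0}$ of stochastic rank-$k$ matrices, with $O(k^2)$ rows and columns, such that each $Y_t$ has a unique NMF. For $t>0$, the right factors $F_t$ satisfy*
$$d(F_t,F_0)\ge c\,\|Y_t-Y_0\|_F^{\,2^{-L}}>0 .$$

## 4 Conclusion

The non-vanishing term in the bound of Behdin and Mazumder (2024) can be removed, but only at the price of the rate $\delta^{2^{-\Theta(k^2)}}$. A substantially better guarantee therefore needs more than uniqueness, good conditioning and near-separability. Our examples are worst-case and say nothing about generic data or random noise. The constant in front of $k^2$ remains open: our bounds place it between $1/36$ and $6$.

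# Proofs and Technical Details

## A Additional Notation

Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$, let $\mathbf 1=\sum_i e_i$, and let $E=\{y:\langle y,\mathbf 1\rangle=1\}$. The norm $\|A\|_1=\sum_{i,j}|A_{i,j}|$ is submultiplicative. The indices $2,\dots,k-1$ are called *inner*, and they determine the *inner block* of a $k\times k$ matrix. For $k\ge8$ and $0<\rho\le k^{-5}$, put
$$N=\Big\lfloor\frac{k-2}6\Big\rfloor,\qquad L=N^2,\qquad\gamma=\frac\rho{10k},\qquad t_0=\frac\gamma{40},\qquad D_*=\frac{k^2\rho^2}{k-1}.$$

## B Technical Details of the Construction

**Labels.** Name the first $6N$ inner indices, in increasing order,
$$u_0,\dots,u_{N-1},\quad r_0,\dots,r_{N-1},\quad v_{1-N},\dots,v_{N-1},\quad w_0,\dots,w_{N-1},\quad z_0,\dots,z_N .$$
Subscripts of $z$ are read modulo $N+1$. For $s=aN+b$ with $0\le a,b<N$, give the *label* $s$ to the five positions
$$(u_a,v_{a-b}),\quad(u_a,z_s),\quad(r_a,z_s),\quad(r_a,w_b),\quad(v_{a-b},w_b).\tag{4}$$
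For $1\le a\le N$, also give the label $aN$ to $(u_{a-1},z_{aN})$. All these positions are distinct and lie above the diagonal. The unlabelled position $(u_a,w_b)$ is called the *output with number* $s+1$. Note that $(u_a,z_{s+1})$ always has label $s+1$.

For $x=(x_0,\dots,x_L)$, let $M(x)$ be the strictly upper triangular matrix with $x_s$ at the positions labelled $s$ and zeros elsewhere in the inner block. Its first row and last column are determined by requiring all row and column sums to vanish.

**Directions.** For inner $i$, let $C_{i,s}$ be the set of $j$ such that $(i,j)$ has label $s$ or is the output with number $s$. For fixed $i$, these sets are disjoint and have at most three elements each. Put
$$g_{i,s}=\sum_{j\in C_{i,s}}(e_j-e_k),\qquad\mathcal G_i=\{g_{i,s}:s<L,\ C_{i,s}\ne\emptyset\},\qquad h_i=g_{i,L}.$$
Also put $\mathcal G_1=\{e_j-e_k:j\text{ inner}\}$, $\mathcal G_k=\emptyset$ and $h_1=h_k=0$. The only nonzero $h_i$ is $h_{u_{N-1}}$, which has norm $\sqrt6$. The vectors in $\mathcal G_i\cup\{h_i\}$ have zero sum and zero $i$-th coordinate.

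For $k\times k$ matrices $A,B$ and a number $\eta$, consider the following conditions.

- **(C)** $B$ is strictly upper triangular, has zero row and column sums, and vanishes at the unlabelled positions of the inner block. Entries with the same label in the same column are equal, and $B_{u_0,v_0}\ge0$.
- **(R$_\eta$)** $A_{i,.}\in\eta h_i+\operatorname{span}\mathcal G_i$ for every $i$.

**Facet points.** These points will enforce (C). For each $j$, let $\Psi_j$ consist of:

- the zero vector;
- $\pm e_i$, if $i>j$, or if $i\ne j$ and $(i,j)$ is an unlabelled position of the inner block;
- $\pm(e_i-e_{i'})$, if $(i,j)$ and $(i',j)$ have the same label;
- $-e_{u_0}$, if $j=v_0$.

For $\psi\in\Psi_j$, let $f_{j,\psi}$ be the vector $2(\mathbf 1-e_j)+\psi$ divided by the sum of its entries. Its $j$-th coordinate is zero, and its other coordinates lie in $[\frac1{2k},\frac12]$.

**Cap points.** These points will enforce (R$_\eta$). Let $p_i=(1-\rho)e_i+\rho(\mathbf 1-e_i)/(k-1)$. For $0\le\eta\le\gamma$, the $i$-th *cap* is the convex hull of the *cap points*
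$$p_i+\eta h_i\qquad\text{and}\qquad p_i+\eta h_i\pm\gamma g\quad(g\in\mathcal G_i).$$
They lie in $E$ and have $i$-th coordinate $1-\rho$. Their other coordinates are at least $\rho/k-3\gamma-2\eta\ge5\gamma$, and hence at most $\rho$.

Let $W(\eta)$ be the matrix whose rows are the cap points and two copies of each facet point. Since $|\Psi_j|\le2k$ and $|\mathcal G_i|<k$, it has at most $6k^2$ rows. It is stochastic, and it has rank $k$ because the points $f_{j,0}$ are linearly independent. On $\mathrm{Conv}(W(\eta))$ we have $y_i\le1-\rho$, with equality exactly on the $i$-th cap.

## C Technical Lemmas

For $s=aN+b$ with $0\le a,b<N$, define
$$q_s(x)=\sum_{c:\ 0\le b-c<N,\ 0\le a+c<N}x_{s-c}\,x_{s+cN}.$$
This sum has at most $N$ terms. The term $c=0$ is $x_s^2$, and every other term contains a variable with index greater than $s$.

**Lemma 1.** *For $0\le t\le1/k$, the system*
$$x_0=t,\qquad x_{s+1}=q_s(x)\quad(0\le s<L)$$
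*has exactly one solution $x(t)$ in $[-1/k,1/k]^{L+1}$. Each $x_s(t)$ is continuous and strictly increasing in $t$, and*
$$t^{2^s}\le x_s(t)\le\tfrac12(2t)^{2^s}.\tag{5}$$

*Proof.* The map $x\mapsto(t,q_0(x),\dots,q_{L-1}(x))$ sends the cube into itself. Its Lipschitz constant in the maximum norm is at most $2N/k\le1/3$. It therefore has a unique fixed point, which is continuous in $t$.

Iterating the map from zero shows that $x(t)$ is nonnegative and nondecreasing in $t$. So is $x_{s+1}(t)-x_s(t)^2$, which is a sum of products of coordinates. Strict monotonicity and the lower bound follow by induction on $s$.

Let $\mu_s=\max_{s'\ge s}x_{s'}(t)$. For $s\le s'<L$ we have $x_{s'+1}\le\mu_s^2+(N/k)\mu_{s+1}$, so $\mu_{s+1}\le2\mu_s^2$. In particular $\mu_1\le\mu_0/4$, which gives $\mu_0=t$. Hence $2\mu_s\le(2t)^{2^s}$. ∎

For $0\le t\le t_0$, define
$$\eta_t=x_L(t),\quad B_t=M(x(t)),\quad U_t=(I-B_t)^{-1},\quad A_t=U_t-I,\quad W_t=W(\eta_t).$$
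The rows of $U_t$ lie in $E$, and $U_0=I$.

**Lemma 2.** *Let $0\le t\le t_0$.*

1. *$B_t$ satisfies (C) and $A_t$ satisfies (R$_{\eta_t}$). Moreover, $(A_t)_{u_0,v_0}=t$ and $\|A_t\|_1,\|B_t\|_1\le\gamma$.*
2. *If $\|B\|_1\le1/k$, $B$ satisfies (C), and $A=(I-B)^{-1}-I$ satisfies (R$_{\eta_t}$), then $B=B_t$.*

*Proof.* Let $B$ satisfy (C), and let $B'$ be its inner block. The only paths of length two through labelled positions have the form $u\to v\to w$. Hence the inner block of $A=(I-B)^{-1}-I$ is $B'+B'^2$, and $B'^2$ is supported on the outputs. In particular, $A$ and $B$ agree at all labelled positions.

If $B=M(x)$ and $s=aN+b$, the path $u_a\to v_{a-b+c}\to w_b$ has weight $x_{s-c}x_{s+cN}$. Therefore
$$A_{u_a,w_b}=q_s(x).\tag{6}$$

Part 1) Condition (C) holds by definition. The matrix $A_t=B_t+B_t^2+\cdots$ is strictly upper triangular with zero row and column sums, which gives (R$_{\eta_t}$) for rows $1$ and $k$. By (6), an inner row $i$ of $A_t$ equals $\sum_{s\le L}x_s(t)g_{i,s}$, which gives (R$_{\eta_t}$) for the other rows.

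Each $x_s(t)$ occurs at most seven times in the inner block of $A_t$ or $B_t$, and $\sum_sx_s(t)\le4t/3$ by (5). Including the first row and last column multiplies the norm by at most four. Both norms are thus at most $40t\le\gamma$.

Part 2) By (R$_{\eta_t}$), row $i$ of $A$ is constant on each $C_{i,s}$ and equals $\eta_t$ on $C_{i,L}$. Together with (C), this shows that entries of $B$ with the same label agree whenever they share a row or a column.

Consecutive positions in (4) share a row or a column. For $1\le a<N$, the position $(u_{a-1},z_{aN})$ shares a column with $(u_a,z_{aN})$, and the label $L$ occurs only once. Hence $B=M(x)$ for some $x$ with $x_0\ge0$ and $x_L=\eta_t$.

For $s=aN+b$, both $w_b$ and $z_{s+1}$ lie in $C_{u_a,s+1}$, so (6) gives $x_{s+1}=q_s(x)$. By Lemma 1, $x=x(x_0)$, and strict monotonicity of $x_L$ gives $x_0=t$. ∎

The next lemma turns all the facet constraints into equalities at once. Its first step confines the simplex by means of points near its vertices, an idea also used by Krone and Kubjas (2021).

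**Lemma 3.** *Let $U\in\mathbb R^{k\times k}$ have rows in $E$ and entries at least $-k^{-4}$. Suppose that each column has an entry at least $1-k^{-4}$, and that $\mathrm{Conv}(U)$ contains all facet points. Then, after reordering the rows, $A=U-I$ and $B=I-U^{-1}$ satisfy $\|B\|_1\le1/k$ and $\operatorname{tr}A\ge0$. If $\operatorname{tr}A=0$, then $B$ satisfies (C).*

*Proof.* A row with two entries at least $1-k^{-4}$ would have sum at least $2-k^{-3}>1$. We can therefore reorder the rows so that these entries lie on the diagonal. Then $A$ has zero row sums and entries at least $-k^{-4}$, so $\|A\|_1\le2k^{-2}$. Hence $U$ is invertible, and $B=A-A^2+\cdots$ has zero row sums and $\|B\|_1\le4k^{-2}\le1/k$.

Put $\sigma_j=-\sum_{i\ne j}B_{i,j}$ and $\sigma=\sum_j\sigma_j$. Since the entries of $B$ sum to zero, $\sigma=\operatorname{tr}B$. A point $y\in E$ lies in $\mathrm{Conv}(U)$ if and only if $y(I-B)\ge0$. For $y=f_{j,\psi}$, the $j$-th coordinate of this inequality reads
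$$\langle\psi,B_{.,j}\rangle\le2\sigma_j\qquad(\psi\in\Psi_j).\tag{7}$$
Taking $\psi=0$ gives $\sigma_j\ge0$.

Write $B=T+S$, with $T$ upper triangular and $S$ strictly lower triangular. By (7), $|S_{i,j}|\le2\sigma$ for all $i,j$. The resolvent identity and $\operatorname{tr}S=0$ give
$$\operatorname{tr}(I-B)^{-1}-\operatorname{tr}(I-T)^{-1}=\operatorname{tr}\Big(S\big[(I-T)^{-1}(I-B)^{-1}-I\big]\Big).$$
As $\|T\|_1\le\|B\|_1\le1/8$, the matrix in brackets has $\|\cdot\|_1$ norm at most $(8/7)^2-1<1/3$. The right side is therefore at least $-2\sigma/3$, and
$$\operatorname{tr}A\ge\sum_i\frac{B_{i,i}}{1-B_{i,i}}-\frac{2\sigma}3=\frac\sigma3+\sum_i\frac{B_{i,i}^2}{1-B_{i,i}}\ge0 .$$
If $\operatorname{tr}A=0$, then all $\sigma_j$ and all $B_{i,i}$ vanish. So the column sums of $B$ vanish, and (7) gives the rest of (C). ∎

**Lemma 4.** *Let $0\le t\le t_0$.*

1. *$\mathrm{Conv}(U_t)$ contains the rows of $W(\eta)$ for every $\eta\in[0,\gamma]$. The point $p_i+(A_t)_{i,.}$ lies in the $i$-th cap of $W_t$, and $D(U_t,W_t)=D_*$.*
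2. *Let $U\in\mathbb R^{k\times k}$ have rows in $E$ and $D(U,W_t)\le D_*$. Suppose $\mathrm{Conv}(U)$ contains all facet points and is within distance $\rho$ of every cap point of $W_t$. Then $U=U_t$, up to the order of the rows.*

*Proof.* Let $\nu_i=e_i-\mathbf 1/k$. Then $\|\nu_i\|_2^2=(k-1)/k$ and $e_i-p_i=\frac{k\rho}{k-1}\nu_i$. For $y\in E$ and $y'\in\mathrm{Conv}(W_t)$, we have $\langle y-y',\nu_i\rangle=y_i-y_i'\ge y_i-1+\rho$. By the Cauchy–Schwarz inequality,
$$D(y,W_t)\ge\frac k{k-1}\max(y_i-1+\rho,\,0)^2.\tag{8}$$
When $y_i=1$, equality holds if and only if $y-(e_i-p_i)\in\mathrm{Conv}(W_t)$. Equivalently, $p_i+(y-e_i)$ lies in the $i$-th cap.

Part 1) For a row $y$ of $W(\eta)$, each coordinate of $yB_t$ is at most $\gamma$ in absolute value. Each coordinate of $y$ is at least $5\gamma$, except the $j$-th coordinate of $f_{j,\psi}$. For that coordinate the required inequality is (7), which follows from (C). Thus $y(I-B_t)\ge0$.

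Next, $(A_t)_{i,.}=\eta_th_i+\sum_{g\in\mathcal G_i}a_gg$, where the coefficients $a_g$ are entries of $A_t$ at distinct positions. So $\sum_g|a_g|\le\gamma$, and $p_i+(A_t)_{i,.}$ lies in the cap. Equality holds in (8) for each row of $U_t$, and summing gives $D_*$.

Part 2) Each row of $U$ is within $D_*^{1/2}\le k^{-4}$ of a nonnegative vector. By the hypothesis on cap points, each column has an entry at least $1-2\rho$. So Lemma 3 applies, and we order the rows accordingly. By (8) and the inequality $\max(\rho+a,0)^2\ge\rho^2+2\rho a$,
$$D_*\ge D(U,W_t)\ge D_*+\frac{2k\rho}{k-1}\operatorname{tr}A .$$
Hence $\operatorname{tr}A=0$ and $B$ satisfies (C). In particular $A_{i,i}=0$, and (8) is an equality for every row. Thus $p_i+A_{i,.}$ lies in the $i$-th cap, which implies (R$_{\eta_t}$). Lemma 2 gives $U=U_t$. ∎

For the upper bounds we use the following special case of a known result.

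**Lemma 5 (Kollár, 1999, Theorem 4).** *Let $\Phi$ be the maximum of finitely many real polynomials of degree at most two in $p$ variables. Suppose $\Phi(0)=0$ and $\Phi(x)>0$ for all small $x\ne0$. Then there is $c>0$ such that $\Phi(x)\ge c\|x\|_2^{4^p}$ near the origin.*

Kollár's exponent is $\binom{p-1}{\lfloor (p-1)/2\rfloor}2^p$, which is at most $4^p$.

**Lemma 6.** *Let $X_0$ be any identifiable matrix of rank $k$, and put $D_0=D(H_0,X_0)$. There are $C,\bar\epsilon>0$ such that the following holds whenever $\epsilon\le\bar\epsilon$, $H\in\mathbb R^{k\times n}_{\ge0}$ and $D(X_0,H)^{1/2}\le\epsilon$.*

1. *If $D(H,X_0)\le D_0+\epsilon$, then $d(H,H_0)\le C\epsilon^{2^{-6k^2}}$.*
2. *If $H_0$ is the only feasible point of (1) and $\|H\|_F\le\sqrt k$, then $d(H,H_0)\le C\epsilon^{2^{-4k^2}}$.*

*Proof.* In this proof $W_0$ denotes the stochastic matrix with $X_0=W_0H_0$. Both factors have rank $k$. Implied constants depend only on $X_0$.

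Part 1) We use the standard parametrization of rank-$k$ factorizations by a $k\times k$ matrix and its inverse (Vavasis, 2009). Consider the following system in the $3k^2$ entries of $U,V,P$:
$$U\mathbf 1^T=\mathbf 1^T,\qquad VU=I,\qquad W_0V\ge0,\qquad UH_0\ge0,\tag{9}$$
$$P_{i,.}\in\mathrm{Conv}(W_0)\ \text{ for all }i,\qquad\|(U-P)H_0\|_F^2\le D_0.\tag{10}$$
Write it as finitely many inequalities $\varphi\le0$ of degree at most two, using two for each equation. Let $\Phi\ge0$ be the maximum of these polynomials.

If $\Phi=0$, then $UH_0$ is feasible and optimal for (1), so $U$ is a permutation matrix. This determines $V$. It also determines $P$, because the rows of $PH_0$ must be the projections of the rows of $UH_0$ onto $\mathrm{Conv}(X_0)$. So $\Phi$ has finitely many zeros. By Lemma 5 and compactness, on any bounded set the distance to the nearest zero is $O(\Phi^{2^{-6k^2}})$.

It remains to build from $H$ a bounded triple with $\Phi=O(\epsilon)$ and $UH_0=H+O(\epsilon)$. The matrix $H$ is bounded, and $WH=X_0+O(\epsilon)$ for some stochastic $W$. For small $\epsilon$, the $k$-th singular value of $W$ is therefore bounded below, so $W$ has a bounded left inverse $W^\dagger$.

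Put $U=W^\dagger W_0$. This matrix has unit row sums, and $UH_0=W^\dagger X_0=H+O(\epsilon)$. It follows that $WUH_0=W_0H_0+O(\epsilon)$, and so $WU=W_0+O(\epsilon)$. Hence $U$ has a bounded inverse $V$, and $W_0V=W+O(\epsilon)$. Finally, choose $P$ with rows in $\mathrm{Conv}(W_0)$ such that
$$\|(U-P)H_0\|_F^2=D(UH_0,X_0)\le D_0+O(\epsilon).$$
This triple has the required properties.

Part 2) Now (9) alone forces $U$ to be a permutation matrix, and $H$ is bounded by assumption. The same argument applies without $P$ and (10), in $2k^2$ variables. ∎

## D Proofs of Main Results

### D.1 Proof of Theorem 2

We take the last $n-k$ columns of all data matrices to be zero. Setting these columns of $H$ to zero preserves feasibility in (1) and (2), and strictly decreases the objective unless they already vanish. So we may assume $n=k$. Define
$$X_t=W_t+\tfrac1k\mathbf 1_m^T\mathbf 1,\qquad H_t=U_t+J/k\qquad(0\le t\le t_0),$$
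that is, we translate every row by $\mathbf 1/k$. Then $X_t=W_tH_0$ has rank $k$. Also $H_t>0$, since $\|A_t\|_1<1/k$, and $\|H_t\|_0=k^2$.

It therefore suffices to identify $H_t$ as the unique solution when the sign and sparsity constraints are dropped. Without them both problems commute with translations, so we work with $W_t$ and $U_t$.

If $\mathrm{Conv}(U)$ contains the rows of $W_t$, then the affine hull of the $k$ rows of $U$ contains $E$, and hence equals $E$. By Lemma 4, $X_t$ is identifiable with archetypes $H_t$. For $t=0$, (8) shows that the data point $p_i$ is the projection of $e_i$ onto $\mathrm{Conv}(W_0)$. Thus $D(H_0,\tilde X_0)=D_*$.

Let $0<\delta\le\delta_0=t_0^{2^L}$. By Lemma 1 there is $t\in(0,t_0]$ with $\sqrt6\,\eta_t=\delta$. Take $X'=X_t$ and $H'=H_t$. Passing from $X_0$ to $X'$ moves the points of one cap by $\delta$ and fixes all other points. By (5), $\delta\le(3t)^{2^L}$, so
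$$\|H'-H_0\|_F=\|A_t\|_F\ge t\ge\tfrac13\delta^{2^{-L}}.\tag{11}$$

Part 1) Let $\nu=\mathbf 1/\sqrt k$ be the unit normal of $E$. Obtain $\bar W$ from $W_t$ by replacing the two copies of each facet point $f$ with $f+\delta\nu$ and $f-\delta\nu$. Then $Z=\bar W-W_0$ has level $\delta$. By Lemma 4, $U_t$ is feasible for (2) with data $\bar W$. Its objective is at most $D_*$, since $\mathrm{Conv}(\bar W)\supseteq\mathrm{Conv}(W_t)$.

Let $U$ be any feasible point with objective at most $D_*$. We first show that its rows lie in $E$. They lie in some hyperplane $\{y:\langle y,\xi\rangle=c\}$. Write $\xi=a\nu+\zeta$, where $\zeta\perp\nu$, $a\ge0$ and $a^2+\|\zeta\|_2^2=1$. Both points $f_{j,0}\pm\delta\nu$ are within $\delta$ of this hyperplane, so
$$|\langle f_{j,0},\xi\rangle-c|\le\delta(1-a)\le\delta\|\zeta\|_2^2.\tag{12}$$
Since $f_{j,0}-f_{j',0}=(e_{j'}-e_j)/(k-1)$, any two coordinates of $\zeta$ differ by at most $2k\delta\|\zeta\|_2^2$. The coordinates sum to zero, so $\|\zeta\|_2\le2k^{3/2}\delta\|\zeta\|_2^2$. As $2k^{3/2}\delta<1$, this forces $\zeta=0$. By (12), the hyperplane is $E$.

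Now $D(f+\delta\nu,U)=D(f,U)+\delta^2$, so $\mathrm{Conv}(U)$ contains every facet point $f$. It is also within $\delta\le\rho$ of every cap point. The orthogonal projection onto $E$ fixes $U$ and maps $\bar W$ to $W_t$, so $D(U,W_t)\le D(U,\bar W)\le D_*$. Lemma 4 gives $U=U_t$.

The rows of $H_0$ are $\sqrt2$ apart, and $\|H'-H_0\|_F\le\gamma$. Hence both errors equal $\|H'-H_0\|_F$, and (11) applies.

Part 2) Suppose the sum is less than $t$. Then each row of $H_0$ has a row of $H$ within distance $t$, and these $k$ rows are distinct. Order $H$ accordingly. Since $\|H'-H_0\|_F\le\gamma$, the row of $H$ nearest to $H'_{i,.}$ is also $H_{i,.}$. The sum then equals $\|H_0-H\|_F+\|H'-H\|_F$, which is at least $t$ by (11). This contradiction shows that the sum is at least $t\ge\frac13\delta^{2^{-L}}$.

Part 3) Feasibility follows from Lemma 4 with $\eta=0$. By the same lemma, $p_i+(A_t)_{i,.}-\eta_th_i$ lies in the $i$-th cap of $W_0$. The $i$-th row of $U_t$ differs from this point by the sum of the orthogonal vectors $e_i-p_i$ and $\eta_th_i$. Hence $D(U_t,W_0)\le D_*+\delta^2$.

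Row $u_0$ of $A_t$ sums to zero, and its inner entries are nonnegative and include $t$. So $(U_t)_{u_0,k}\le-t$, which gives $D(U_t,I)^{1/2}\ge t$. Now apply (11). ∎

### D.2 Proof of Theorem 3

Replacing $X$ by $X_0$ changes $D(H,X)^{1/2}$ by at most $\sqrt k\,\delta$, and changes $D(X,H)^{1/2}$ by at most $\sqrt m\,\delta$.

Part 1) The matrix $H_0$ is feasible for (2). Therefore
$$D(\hat H,X_0)^{1/2}\le D_0^{1/2}+2\sqrt k\,\delta,\qquad D(X_0,\hat H)^{1/2}\le2\sqrt m\,\delta .$$
Apply Part 1 of Lemma 6 with $\epsilon=O(\delta)$.

Part 2) Comparing $\hat H_\lambda$ with $H_0$ gives
$$D(X,\hat H_\lambda)+\delta D(\hat H_\lambda,X)\le m\delta^2+\delta\big(D_0+O(\delta)\big).$$
Thus $D(X,\hat H_\lambda)=O(\delta)$ and $D(\hat H_\lambda,X)\le D_0+O(\delta)$. Apply Part 1 of Lemma 6 with $\epsilon=O(\sqrt\delta)$. ∎

### D.3 Proof of Theorem 4

Part 1) Any feasible point of (1) with data $Y_0$ has its rows in the affine hull of the data, so it is stochastic. Hence $H_0$ is the only feasible point. Apply Part 2 of Lemma 6 with $\epsilon=\|WH-Y_0\|_F$. For $\epsilon>\bar\epsilon$, the claim holds after enlarging $C$, because $d(H,H_0)$ is bounded.

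Part 2) We now enforce (R$_{\eta_t}$) through nonnegativity. Let $Q_i$ be the orthogonal projector onto $(\operatorname{span}\mathcal G_i)^\perp$. Consider the following $k+2k^2$ affine functions on $E$:
$$y_j+\rho\quad(1\le j\le k),\qquad 1-y_i\pm\tfrac14\big[(y-e_i-\eta_th_i)Q_i\big]_j\quad(1\le i,j\le k).\tag{13}$$
Their sum is the constant $\Sigma=1+k\rho+2k(k-1)$. Let $G_t$ be the matrix such that, for $y\in E$, the vector $yG_t$ lists these values divided by $\Sigma$. It has unit row sums. It has rank $k$, since its first $k$ columns form $(I+\rho J)/\Sigma$. Put
$$Y_t=W_tG_t,\qquad F_t=U_tG_t .$$

We first check that $F_t\ge0$. The functions $y_j+\rho$ are at least $\rho-\gamma$ on the rows of $U_t$. The remaining functions with index $i$ vanish on row $i$, by (R$_{\eta_t}$). On any other row they are at least $1-\gamma-\frac12$, because $\|y-e_i-\eta_th_i\|_2\le2$. Together with Lemma 4, this shows that $Y_t=(W_tU_t^{-1})F_t$ is a factorization into stochastic matrices.

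Let $Y_t=WH$ be any such factorization of inner dimension $k$. Since $Y_t$ has rank $k$, we have $H=UG_t$ and $W=W_tU^{-1}$ for an invertible $U$, whose rows lie in $E$. Then $\mathrm{Conv}(U)$ contains all rows of $W_t$, so each column of $U$ has an entry at least $1-\rho$. The first $k$ functions in (13) show that all entries of $U$ are at least $-\rho$.

Lemma 3 now gives $\operatorname{tr}A\ge0$ after reordering the rows. Evaluating the remaining functions with index $i$ at $U_{i,.}$ gives
$$-A_{i,i}\ge\tfrac14\big\|(A_{i,.}-\eta_th_i)Q_i\big\|_\infty .$$
Summing over $i$ shows that $\operatorname{tr}A=0$ and that (R$_{\eta_t}$) holds. By Lemmas 3 and 2, $U=U_t$. So $Y_t$ has a unique NMF.

The first $k$ columns give $d(F_t,F_0)\ge t/\Sigma$. By uniqueness, $Y_t\ne Y_0$ for $t>0$. Both $W_t$ and $G_t$ are affine in $\eta_t$, so $Y_t$ is continuous in $t$, and (5) gives $\|Y_t-Y_0\|_F=O(\eta_t)=O\big((2t)^{2^L}\big)$. The claimed inequality follows. ∎
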